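# ROOT-$n$ ESTIMATION OF THE MIXED DISTRIBUTION IN ALMOST EVERY $k$-COMPONENT LOCATION MIXTURE

Claude

*Autonomous unpublished manuscript*

Consider a sample from a mixture of $k\ge3$ translates of an unknown distribution $F$ on $\mathbb R^d$. The geometric series that recovers $F$ from a two-component mixture can diverge when no weight exceeds $1/2$. We prove an inversion formula with a bounded kernel for all weights and almost all locations. When these parameters are known, it gives a Dvoretzky–Kiefer–Wolfowitz type inequality and a Donsker theorem with no assumption on $F$. When they are unknown, and $F$ has a symmetric density with integrable gradient, it gives a joint functional central limit theorem at almost every parameter. The exceptional null set cannot be removed. On the line, among parameters with all weights below $1/2$, the minimax rate over all $F$ is slower than $n^{-1/2}$ on a residual set. For $k\ge5$ the loss can be polynomial along a subsequence, even for symmetric $F$, and we find its exponent on a residual set of parameters.

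**1. Introduction.** The cumulative distribution function (c.d.f.) of a $k$-component location mixture has the form

$$(1)\qquad G(x)=\sum_{j=1}^k\lambda_jF(x-\mu_j),\qquad x\in\mathbb R^d,$$

where the weights $\lambda_j>0$ sum to one. The model has a Euclidean parameter $\theta=(\lambda,\mu)$ and a functional parameter $F$, the mixed distribution.

For $d=1$, Bordes, Mottelet and Vandekerkhove [3] and Hunter, Wang and Hettmansperger [10] showed that symmetry of $F$ identifies both parameters, apart from explicit exceptions, when $k=2$. The second paper also treats $k=3$. Root-$n$ estimators of $\theta$ are studied in [10] and by Butucea and Vandekerkhove [5].

In [3], $F$ is estimated by inverting (1) with a geometric series. With unknown locations, the rate obtained in supremum norm is $n^{-1/4+\alpha}$ for every $\alpha>0$. Section 3.5 of that paper asks whether the method extends to three components, and shows by an example that the series can fail. Balabdaoui and Doss [1] likewise leave open whether their two-component rates persist for $k=3$.

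The obstruction lies in the model itself. Equation (1) multiplies the characteristic function of $F$ by

$$(2)\qquad P(t)=P_\theta(t)=\sum_{j=1}^k\lambda_je^{it\cdot\mu_j}.$$

If some weight exceeds $1/2$, then $|P|$ is bounded away from zero. Otherwise Kronecker's theorem gives $\inf|P|=0$ for almost all locations, and the mixing operator has no bounded inverse on $L^1$, $L^2$ or $L^\infty$. For $d\ge2$, $P$ can have real zeros that survive every small change of $\theta$.

The deconvolution literature does not seem to provide root-$n$ rates in this situation. Consistency goes back to Devroye [8]. The rates of Dattner, Goldenshluger and Juditsky [7] and the uniform central limit theorem of Söhl and Trabs [14] require a nonvanishing error characteristic function with controlled decay, and some smoothness of $F$. The rates in [2, 9] allow zeros, but concern densities and regularly placed zeros. On the line one can always solve (1) recursively from the leftmost location (see [12] for series of this kind). The resulting kernel may grow exponentially, however, so this method needs light tails.

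We obtain the following results for every $k\ge3$.

* For all weights and almost all locations there is a *bounded* function $h$ such that $F(x)=\mathbb E\,h(x-X)$, $X\sim G$, for every $F$. If $\theta$ is known, this yields root-$n$ estimation in supremum norm, uniformly over all $F$ (Theorems 3.1 and 3.2).
* If $\theta$ is unknown and $F$ has a symmetric density with integrable gradient, then $(\theta,F)$ can be estimated at rate $n^{-1/2}$ with a Gaussian limit, for almost every $\theta$ (Theorem 3.3).
* For $d=1$ and known $\theta$, we bound the risk at every $\theta$ with distinct locations. The exponent of this bound is sharp, along a subsequence, on a residual set. For $k\ge5$ there is an open set in which the minimax rate is $n^{-1/2}$ almost everywhere, but polynomially slower along a subsequence on a dense subset (Theorems 4.1 and 4.2).

The series we use is Landweber's iteration [13]. Kaiser [11] recently applied such symmetrized Neumann sums to the deconvolution of distribution functions. It is normally a regularization method, which must be stopped before the variance becomes too large. Our main point is that for almost all locations it converges absolutely in supremum norm, even when applied to an empirical c.d.f.

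Section 2 gives the identifiability statement that we need. Section 3 presents the inversion formula and the estimators, and Section 4 studies the exceptional parameters. Proofs are collected in Section 5.

**2. Identifiability.** Throughout, $k\ge3$ is known. Let $\Theta$ be the set of all $\theta=(\lambda,\mu)$ with positive weights, viewed as an open subset of $\mathbb R^q$, where $q=k-1+kd$. A distribution and its c.d.f. are denoted by the same letter. We call $F$ symmetric if it is invariant under $x\mapsto-x$, so that its characteristic function $\Phi_F$ is real. The locations are in *general position* if $\mu_2-\mu_1,\dots,\mu_k-\mu_1$ are linearly independent over $\mathbb Q$.

If $(\theta,F)$ and $(\theta',F')$ give the same mixture, with $F$ and $F'$ symmetric, then $P_\theta\overline{P_{\theta'}}$ is real near the origin. This is the criterion used in [3, 10].

PROPOSITION 2.1. *Let the locations of $\theta$ be in general position. If $\theta'\in\Theta$ and $P_\theta\overline{P_{\theta'}}$ is real near the origin, then $\theta'=\theta$ up to relabeling.*

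Since $P_\theta\neq0$ almost everywhere, $F$ is then identified as well.

**3. Methodology and theoretical results.** Let $X_1,\dots,X_n$ be independent with c.d.f. (1), and let $\hat G_n$ be their empirical c.d.f. We consider two problems.

(P1) The parameter $\theta$ is known and $F$ is arbitrary.

(P2) The parameter $\theta$ is unknown and $F$ is symmetric.

The following conditions are used only to estimate $F$ in (P2).

C1. $F$ has a density $f$ of bounded variation, that is, $\sup_{u\ne0}\|f(\cdot+u)-f\|_1/|u|<\infty$.

C2. $F$ has a density $f$ whose weak gradient is integrable.

Condition C2 implies C1. For $d=1$ it is weaker than the condition under which [3] obtains the rate $n^{-1/4+\alpha}$.

3.1. *Inversion formula.* Define the commuting operators

$$Au(x)=A_\theta u(x)=\sum_j\lambda_ju(x-\mu_j),\qquad A^*u(x)=\sum_j\lambda_ju(x+\mu_j),$$

so that $G=AF$. For a bounded function $u$ and a finite signed measure $\nu$, write $u*\nu(x)=\int u(x-y)\,\nu(dy)$. Let $H$ be the indicator of $[0,\infty)^d$, and put

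$$h_m=(I-A^*A)^mA^*H,\qquad b_m=(I-A^*A)^mH,\qquad m\ge0.$$

These are step functions that depend only on $\theta$. By telescoping,

$$(3)\qquad A\sum_{m<N}h_m=H-b_N.$$

We call $\theta$ *regular* if

$$(4)\qquad W(\theta):=\sum_{m\ge0}(m+1)^{1/5}\|h_m\|_\infty+\sum_{j\ge0}2^{2j/3}\|b_{2^j}\|_\infty<\infty .$$

THEOREM 3.1. (i) *For every $\lambda$, the parameter $(\lambda,\mu)$ is regular for Lebesgue almost every $\mu$. It is regular for every $\mu$ if $\max_j\lambda_j>1/2$. Moreover, $W$ is locally integrable on $\Theta$.*

(ii) *If $\theta$ is regular, then $h=\sum_mh_m$ is bounded and $Ah=H$. For every distribution $F$,*

$$(5)\qquad F=h*G=\sum_{m\ge0}(I-A^*A)^mA^*G,$$

*and the series converges absolutely in supremum norm.*

In particular, at a regular parameter $n^{-1}\sum_ih(x-X_i)$ is a bounded unbiased estimator of $F(x)$.

3.2. *Estimator of the Euclidean parameter $\theta$.* For (P2), assume that the true value $\theta_0$ is interior to a known compact set $\mathcal K\subset\Theta$. To fix the labels, assume that the first coordinates of $\mu_1,\dots,\mu_k$ are strictly increasing on $\mathcal K$. Let $\hat\Phi_n$ be the empirical characteristic function, and let $\hat\theta_n$ be a measurable minimizer over $\mathcal K$ of

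$$\int_{|t|\le1}\Big(\operatorname{Im}\big[\overline{P_\theta(t)}\,\hat\Phi_n(t)\big]\Big)^2dt .$$

This is a variant of the contrasts in [5, 10] that involves no division by $P_\theta$.

PROPOSITION 3.1. *If $F$ is symmetric and the locations of $\theta_0$ are in general position, there is a bounded function $\ell:\mathbb R^d\to\mathbb R^q$, centered under $G$, such that*

$$\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_{i=1}^n\ell(X_i)+o_P(1).$$

3.3. *Estimators of the functional parameter $F$.* Let $N$ be the power of two in $[n,2n)$. For (P1) we use the finite sum

$$(6)\qquad \hat F_{n,\theta}=\sum_{m<N}(I-A^*A)^mA^*\hat G_n=\sum_{m<N}h_m*\hat G_n .$$

THEOREM 3.2. *Let $\theta$ be regular and let $F$ be any distribution on $\mathbb R^d$. There is a constant $C$, depending only on $k$ and $d$, such that for all $n\ge1$ and $s\ge0$,*

$$\mathbb P\big(\sqrt n\,\|\hat F_{n,\theta}-F\|_\infty>(C+s)W(\theta)\big)\le e^{-s^2/2}.$$

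*Moreover, $\sqrt n(\hat F_{n,\theta}-F)$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight centered Gaussian process with covariance $\operatorname{Cov}(h(x-X_1),h(y-X_1))$.*

In (P2), nothing guarantees that $\hat\theta_n$ is regular. We therefore average (6) over a ball slightly smaller than the estimation error. Let $\hat B_n$ be the ball with center $\hat\theta_n$ and radius $1/(\sqrt n\log n)$, which lies in $\Theta$ for large $n$. Set

$$(7)\qquad \tilde F_n=\frac1{|\hat B_n|}\int_{\hat B_n}\hat F_{n,\theta}\,d\theta .$$

THEOREM 3.3. *There is a set $\Theta^*\subset\Theta$ of full Lebesgue measure, not depending on $F$, such that the following holds whenever $\theta_0\in\Theta^*$ is interior to $\mathcal K$ and $F$ is symmetric.*

(i) *Under* C1, $|\hat\theta_n-\theta_0|+\|\tilde F_n-F\|_\infty=O_P(n^{-1/2})$.

(ii) *Under* C2, *let $\dot g$ be the gradient of $\theta\mapsto A_\theta f\in L^1$ at $\theta_0$, and let $h$ be the kernel associated with $\theta_0$. Then, uniformly in $x$,*

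$$\sqrt n(\tilde F_n-F)(x)=\frac1{\sqrt n}\sum_{i=1}^n\big\{h(x-X_i)-F(x)-\ell(X_i)\cdot(h*\dot g)(x)\big\}+o_P(1).$$

*Consequently $\sqrt n(\hat\theta_n-\theta_0,\tilde F_n-F)$ has a tight centered Gaussian limit in $\mathbb R^q\times\ell^\infty(\mathbb R^d)$.*

**4. Exceptional parameters.** In this section $d=1$ and $\theta$ is known. Let $\Theta_1\subset\Theta$ be the set of parameters with distinct locations. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

4.1. *Minimax rates.* Let

$$R_n(\theta)=\inf_{T_n}\sup_F\mathbb E\|T_n-F\|_\infty,$$

where the infimum is over all estimators. Define $R_n^s(\theta)$ in the same way, with $F$ restricted to symmetric distributions. A sample from $G$ can be simulated from a sample from $F$, so $R_n\ge R_n^s\ge cn^{-1/2}$. At regular parameters both risks are therefore of exact order $n^{-1/2}$.

For $\theta\in\Theta_1$, let $r(\theta)$ be the largest integer $r\ge0$ for which there are complex numbers $z_1,\dots,z_k$ of modulus one with

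$$(8)\qquad \sum_j\lambda_j\mu_j^lz_j=0,\qquad 0\le l<r.$$

We have $r(\theta)=0$ exactly when some weight exceeds $1/2$. Vandermonde's determinant shows that $r(\theta)\le k-1$.

THEOREM 4.1. *For every $\theta\in\Theta_1$ with $r=r(\theta)\ge1$ and every $n\ge2$,*

$$\sup_F\mathbb E\|\hat F_{n,\theta}-F\|_\infty\le C(\theta)\,n^{-1/(2r)}(\log n)^{5/2}.$$

THEOREM 4.2. (i) *On a residual subset of $\{\theta\in\Theta_1:\max_j\lambda_j<1/2\}$, we have $\sqrt nR_n(\theta)\to\infty$.*

(ii) *On a residual subset of $\Theta_1$,*

$$\limsup_n\frac{\log R_n(\theta)}{\log n}=\limsup_n\frac{\log R^s_n(\theta)}{\log n}=-\frac1{2\max(r(\theta),1)} .$$

(iii) *We have $r(\theta)\ge\lfloor(k-1)/2\rfloor$ on a nonempty open subset of $\Theta_1$.*

Thus the threshold $1/2$ has a statistical meaning. When the largest weight is above it, the minimax rate in (P1) is $n^{-1/2}$ at all locations. When it is below, this rate holds almost everywhere but fails on a dense set. The lower bounds use widely spread distributions $F$, and are not claimed under tail restrictions.

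4.2. *Discussion of the three-component case.* In the setting of [3, Section 3.5], symmetry removes the exceptional set of Theorem 4.2(i).

PROPOSITION 4.1. *If $k=3$, $\theta\in\Theta_1$ and $\max_j\lambda_j\ne1/2$, then $R_n^s(\theta)=O(n^{-1/2})$. This rate is attained by an unbiased estimator.*

By Theorem 4.2(ii) and (iii), the corresponding statement is false for $k\ge5$. We do not know whether symmetry always removes the logarithmic factor of Theorem 4.1 when $k\ge4$ and $r(\theta)=1$.

**5. Proofs.**

5.1. *Notation and preliminary results.* The constants $c,C>0$ may change from line to line. Put $Z_n=\hat G_n-G$ and $\hat\nu(t)=\int e^{it\cdot y}\nu(dy)$. For $\alpha\in\mathbb Z^k$ write $\alpha\mu=\sum_j\alpha_j\mu_j$, and let

$$I_m=\{\alpha\in\mathbb Z^k:|\alpha|_\infty\le m+1\},\qquad |I_m|=(2m+3)^k.$$

On the torus $|z_1|=\dots=|z_k|=1$, put $w=\sum_j\lambda_jz_j$ and expand

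$$\bar w(1-|w|^2)^m=\sum_{\alpha\in I_m}c_{m,\alpha}(\lambda)z^\alpha .$$

Then $h_m$ is the c.d.f. of the signed measure $\sum_\alpha c_{m,\alpha}\delta_{\alpha\mu}$, whose Fourier transform is $\bar P(1-|P|^2)^m$. On the unit disc, the map $w\mapsto\bar w(1-|w|^2)^m$ is bounded by $1$ and is $3$-Lipschitz. Parseval's identity and the Cauchy–Schwarz inequality give

$$(9)\qquad \sum_\alpha|c_{m,\alpha}|\le|I_m|^{1/2},\qquad \sum_\alpha|c_{m,\alpha}(\lambda)-c_{m,\alpha}(\lambda')|\le3|I_m|^{1/2}|\lambda-\lambda'|_1 .$$

Similarly, $b_m$ is the c.d.f. of a signed measure on $\{\alpha\mu:\alpha\in I_m\}$, with transform $(1-|P|^2)^m$ and total variation at most $|I_m|^{1/2}$. For $m\ge1$,

$$(10)\qquad (1-|P|^2)^m\le e^{-m|P|^2},\qquad |P|(1-|P|^2)^m\le m^{-1/2}e^{-m|P|^2/2}.$$

The first lemma is a form of Esseen's smoothing inequality.

LEMMA 5.1. *Let $0<s\le1\le D$. There is a function $\kappa\ge0$, depending only on $s,D,d$, with $\int\kappa\le C_d\log^d(2D/s)$ and the following property. Let $\nu$ be a signed measure on a finite set $S\subset[-D,D]^d$. If, in each coordinate, distinct values taken on $S$ differ by at least $2s$, then*

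$$\sup_x|\nu((-\infty,x])|\le\int|\hat\nu(t)|\,\kappa(t)\,dt.$$

PROOF. It suffices to consider points $x$ for which each $x_i$ is the $i$th coordinate of a point of $S$. For $y\in S$ we then have either $x_i-y_i\in[0,2D]$ or $x_i-y_i\le-2s$.

Let $\tau$ be the convolution of $\mathbf 1_{[-s,2D+s]}$ with the uniform density on $[-s,s]$. Then

$$\nu((-\infty,x])=\int\prod_i\tau(x_i-y_i)\,\nu(dy).$$

Since $|\hat\tau(t)|\le\min\{4D,\,2/|t|,\,2/(st^2)\}$, Fourier inversion gives the result with $\kappa(t)=(2\pi)^{-d}\prod_i|\hat\tau(t_i)|$. $\square$

LEMMA 5.2. *Let $\min_j\lambda_j\ge a>0$ and $R\ge1$, and let $\mathbb E_\mu$ denote the average over $\mu\in[-R,R]^{dk}$. For all $t\in\mathbb R^d$ and $u>0$,*

$$\mathbb E_\mu e^{-u|P(t)|^2}\le C(a,k,d)\,u^{-3/4}.$$

PROOF. If $|t|_\infty\le1/(dR)$, then $\operatorname{Re}P(t)\ge\cos1>1/2$, and the bound is clear.

Otherwise the variables $e^{it\cdot\mu_j}$ are independent, and each has density at most $1+\pi d$ with respect to the uniform law on the circle. It therefore suffices to treat $w=\sum_j\lambda_jz_j$ with independent uniform $z_j$.

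As a random vector in $\mathbb R^2$, $w$ has characteristic function $\prod_jJ_0(\lambda_j|v|)$, and the Bessel function satisfies $|J_0(y)|\le\min(1,y^{-1/2})$. Since $k\ge3$,

$$\mathbb Ee^{-u|w|^2}=\frac1{4\pi u}\int_{\mathbb R^2}e^{-|v|^2/(4u)}\prod_jJ_0(\lambda_j|v|)\,dv\le\frac Cu\int_{\mathbb R^2}e^{-|v|^2/(4u)}|v|^{-3/2}dv=Cu^{-3/4}.\quad\square$$

LEMMA 5.3. *Let $u$ be the c.d.f. of a signed measure with at most $J$ atoms. For every $G$, the class $\{u(x-\cdot):x\in\mathbb R^d\}$ is $G$-Donsker, and*

$$\sqrt n\,\mathbb E\|u*Z_n\|_\infty\le C_d\|u\|_\infty\sqrt{\log(2J)} .$$

PROOF. Fix $y_1,\dots,y_V$. The vector $(u(x-y_i))_{i\le V}$ depends only on the position of each coordinate of $x$ relative to $VJ$ thresholds. It thus takes at most $(VJ+1)^d$ values. If the subgraphs of the class shatter $V$ points, then $2^V\le(VJ+1)^d$, so $V\le C_d\log(2J)$.

By right continuity the class is pointwise measurable. A pointwise measurable VC-subgraph class of index $V$, bounded by $b$, is Donsker, and the expected supremum of its empirical process is at most $Cb\sqrt V$ ([17], Theorems 2.5.2, 2.6.7 and 2.14.1). $\square$

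The next lemma replaces Lemma 5.1 when the atoms may be arbitrarily close to each other.

LEMMA 5.4. *Let $d=1$, and let $\nu$ be a signed measure on $\{\alpha\mu:\alpha\in I_m\}$. For every $\mu$,*

$$\sup_x|\nu((-\infty,x])|\le C_k\log(m+2)\,\mathcal M(\nu),\qquad \mathcal M(\nu):=\sup_{T>0}\frac1{2T}\int_{-T}^T|\hat\nu(t)|\,dt.$$

PROOF. We may assume that $x$ is not an atom. Take a smooth $\psi$ supported in $(1/2,2)$ such that $\sum_{l\in\mathbb Z}\psi(2^ly)=1$ for $y>0$. Then

$$\nu((-\infty,x])=\sum_l\int\psi(2^l(x-y))\,\nu(dy).$$

Each term is bounded in absolute value by $\int|\hat\psi(t)||\hat\nu(2^lt)|\,dt\le C\mathcal M(\nu)$, because $\hat\psi$ decays rapidly. It remains to count the nonzero terms.

Each nonzero term provides a number $x-\alpha\mu\in(2^{-l-1},2^{-l+1})$. Keep the indices $l$ in a most frequent residue class modulo $3$, and let $L$ be their number. Successive ratios of the corresponding numbers exceed $2$, so their $2^L$ subset sums are distinct. Each such sum has the form $ax-\beta\mu$, with integers $0\le a\le L$ and $|\beta|_\infty\le L(m+1)$. Hence

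$$2^L\le(L+1)(2L(m+1)+1)^k,$$

which gives $L\le C_k\log(m+2)$. $\square$

LEMMA 5.5. *Let $d=1$. Let $\gamma$ be a complex integrable function with $\|\gamma\|_1\le1$ and $\|A\gamma\|_1\le n^{-1/2}$, and put $\Gamma(x)=\int_{-\infty}^x\gamma$. For an absolute constant $c>0$,*

$$R_n(\theta)\ge c\sqrt{\lambda_1}\,\big(\|\Gamma\|_\infty-2n^{-1/2}\big).$$

*If $\gamma$ is even, the same bound holds for $R_n^s(\theta)$.*

PROOF. Let $\gamma_1$ be the real or imaginary part of $\gamma$, chosen so that its primitive has norm at least $\|\Gamma\|_\infty/2$. Note that $|\int\gamma_1|=|\int A\gamma_1|\le n^{-1/2}$. With $\varphi$ the standard normal density, put $\gamma_2=(\gamma_1-\varphi\int\gamma_1)/2$. Then

$$\textstyle\int\gamma_2=0,\qquad\|\gamma_2\|_1\le1,\qquad\varepsilon:=\|A\gamma_2\|_1\le n^{-1/2},$$

and the primitive of $\gamma_2$ has norm at least $(\|\Gamma\|_\infty-2n^{-1/2})/4$. We may assume $\gamma_2\ne0$. Then $\varepsilon>0$, because $P\neq0$ almost everywhere.

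Put $p(x)=|A\gamma_2|(x+\mu_1)/\varepsilon$, and define the probability densities

$$f_0=\tfrac12|\gamma_2|+\tfrac14\big(p+p(-\cdot)\big)+\tfrac12(1-\|\gamma_2\|_1)\varphi,\qquad f_1=f_0+\tfrac12\sqrt{\lambda_1}\,\gamma_2 .$$

They are even if $\gamma$ is even. Since $Af_0\ge\lambda_1|A\gamma_2|/(4\varepsilon)$, we have $\chi^2(Af_1,Af_0)\le\varepsilon^2\le1/n$. The $\chi^2$-divergence between the laws of the two samples is thus at most $e-1$. By the two-point method ([15], Theorem 2.2), the minimax risk is at least an absolute constant times the distance between the two c.d.f.'s. $\square$

5.2. *Proofs of Propositions* 2.1 *and* 3.1.

PROOF OF PROPOSITION 2.1. Write $P'=P_{\theta'}$. By analyticity, $P\overline{P'}=\overline PP'$ everywhere. The locations of $\theta$ and $\theta'$ generate a free abelian group of finite rank. The exponential sums with frequencies in this group form a ring of Laurent polynomials. This ring has unique factorization, and its units are the monomials.

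A sum of $k\ge3$ terms whose frequencies are in general position is irreducible. Indeed, after enlarging the group, it becomes a monomial times $c_0+c_1x_1^a+\dots+c_{k-1}x_{k-1}^a$ with nonzero coefficients, and this Fermat polynomial is irreducible. Thus $P$ and $\overline P$ are irreducible.

They are not associates. Otherwise $\mu_j+\mu_{\sigma(j)}$ would be constant in $j$ for some permutation $\sigma$, which contradicts general position when $k\ge3$. Hence $P'=PS$ for some $S$ in the ring.

Newton polytopes add under multiplication, so that of $P'$ has dimension at least $k-1$. Since $P'$ has at most $k$ frequencies, it has exactly $k$, in general position. It is therefore irreducible, and $S$ is a monomial. As $S(0)=1$ and $S=\overline S$, we get $S=1$. $\square$

PROOF OF PROPOSITION 3.1. In $L^2(\{|t|\le1\})$, put

$$e_n(\theta)=\operatorname{Im}(\overline{P_\theta}\hat\Phi_n),\qquad e(\theta)=\operatorname{Im}(\overline{P_\theta}P_{\theta_0})\,\Phi_F .$$

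The difference $e_n-e$ and its derivatives in $\theta$ are $O_P(n^{-1/2})$, uniformly on $\mathcal K$. Since $\Phi_F\ne0$ near the origin, Proposition 2.1 shows that $e$ vanishes on $\mathcal K$ only at $\theta_0$. Hence $\hat\theta_n\to\theta_0$ in probability.

Let $\dot e$ be the gradient of $e$ at $\theta_0$. We claim that $V=\int_{|t|\le1}\dot e\dot e^T$ is invertible. Let $(a,b)$, with $\sum_ja_j=0$, be a null direction. At $\theta_0$, put

$$\dot P=\sum_j(a_j+i\lambda_jt\cdot b_j)e^{it\cdot\mu_j}.$$

Then $\dot P\overline P-\overline{\dot P}P$ vanishes near the origin, and hence everywhere. The frequencies $\mu_j-\mu_l$, $j\ne l$, are distinct and nonzero, so

$$a_j\lambda_l-a_l\lambda_j+i\lambda_j\lambda_l\,t\cdot(b_j+b_l)=0\qquad\text{for all }t\text{ and }j\ne l.$$

It follows that $a$ is proportional to $\lambda$, so $a=0$. Also $b_j+b_l=0$ for all $j\ne l$, so $b=0$ because $k\ge3$.

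With probability tending to one, $\hat\theta_n$ is interior to $\mathcal K$. Expanding the first-order condition gives

$$(V+o_P(1))(\hat\theta_n-\theta_0)=-\int_{|t|\le1}\dot e\,e_n(\theta_0)\,dt+o_P(n^{-1/2}).$$

The result follows with $\ell(x)=-V^{-1}\int_{|t|\le1}\dot e(t)\operatorname{Im}[\overline{P_{\theta_0}(t)}e^{it\cdot x}]\,dt$. $\square$

5.3. *Proof of Theorem* 3.1. Fix $a$ and $R$ as in Lemma 5.2, and let $\mu$ be uniform on $[-R,R]^{dk}$. For $m\ge1$ take $s=|I_m|^{-4}$ and $D=k(m+1)R$.

For $\alpha\ne\alpha'$, each coordinate of $(\alpha-\alpha')\mu$ has a density bounded by $1/(2R)$. The set $\{\alpha\mu:\alpha\in I_m\}$ therefore satisfies the separation condition of Lemma 5.1 outside an event of probability at most $2d|I_m|^2s$. On that event we bound $\|h_m\|_\infty$ by (9), and outside it we use Lemma 5.1. Since $\kappa$ does not depend on $\mu$, Fubini's theorem, (10) and Lemma 5.2 give

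$$\mathbb E_\mu\|h_m\|_\infty\le m^{-1/2}\int\mathbb E_\mu e^{-m|P(t)|^2/2}\,\kappa(t)\,dt+2d|I_m|^{-3/2}\le Cm^{-5/4}\log^d(m+2).$$

In the same way,

$$\mathbb E_\mu\|b_m\|_\infty\le Cm^{-3/4}\log^d(m+2).$$

Since $\|h_0\|_\infty=1$, $1/5<1/4$ and $2/3<3/4$, we obtain $\mathbb E_\mu W\le C(a,R,k,d)$. This proves regularity for almost every $\mu$, and local integrability on $\Theta$.

If $\delta=2\max_j\lambda_j-1>0$, then $|w|\ge\delta$ on the torus. The argument leading to (9) then bounds $\|h_m\|_\infty$ and $\|b_m\|_\infty$ by $|I_m|^{1/2}(1-\delta^2)^m$, for every $\mu$. This completes (i).

For (ii), let $N\to\infty$ along powers of two in (3) to get $Ah=H$. Then $h*G=(Ah)*F=F$. The $m$th term of (5) is $h_m*G$, whose norm is at most $\|h_m\|_\infty$. $\square$

5.4. *Proof of Theorem* 3.2. Apply Lemma 5.3 to each $h_m$, and use $\sqrt{\log(2|I_m|)}\le C(m+1)^{1/30}$. For $M\ge0$ this gives

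$$(11)\qquad \sqrt n\sum_{m\ge M}\mathbb E\|h_m*Z_n\|_\infty\le CW(\theta)(M+1)^{-1/6}.$$

By (3) and (4),

$$(12)\qquad \hat F_{n,\theta}-F=\sum_{m<N}h_m*Z_n-b_N*F,\qquad\|b_N*F\|_\infty\le W(\theta)n^{-2/3}.$$

Thus $\sqrt n\|\hat F_{n,\theta}-F\|_\infty$ has expectation at most $CW(\theta)$. Changing one observation changes it by at most $2W(\theta)/\sqrt n$. The bounded differences inequality gives the tail bound.

By (11) and (12), $\sqrt n(\hat F_{n,\theta}-F)=\sqrt n\,h*Z_n+o_P(1)$ in supremum norm. For fixed $M$, the process $\sqrt n\sum_{m<M}h_m*Z_n$ is asymptotically tight by Lemma 5.3. By (11), it approximates $\sqrt n\,h*Z_n$ in expected supremum norm as $M\to\infty$, uniformly in $n$. So $\sqrt n\,h*Z_n$ is asymptotically tight. Since $h$ is bounded, the central limit theorem gives the finite-dimensional limits. $\square$

5.5. *Proof of Theorem* 3.3. Let $\Theta^*$ be the set of regular Lebesgue points $\theta_0=(\lambda^0,\mu^0)$ of $W$ such that, for some $c>0$,

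$$(13)\qquad |(\alpha\mu^0)_i|\ge c|\alpha|_\infty^{-k-1}\qquad\text{for all }\alpha\in\mathbb Z^k\setminus\{0\}\text{ and }i\le d.$$

This set has full measure by Theorem 3.1, Lebesgue's differentiation theorem and the Borel–Cantelli lemma. Condition (13) implies general position, so Proposition 3.1 applies.

Let $B_n$ be the ball with center $\theta_0$ and radius $\rho_n=n^{-1/2}\log n$. Then $\hat B_n\subset B_n$ with probability tending to one. Put $M=\lceil(\log n)^{12(q+1)}\rceil$, and let $L_n$ denote a power of $\log n$ that may change from line to line. We now show the dependence of $h_m$ and $b_m$ on $\theta$ in the notation.

The signed measure $D_\theta=A_{\theta_0}F-A_\theta F$ has total variation at most $C|\theta-\theta_0|$ under C1. Put $U_\theta=\sum_{m<M}h_{m,\theta}$. Since $\hat G_n=A_\theta F+D_\theta+Z_n$, identity (3) gives, for large $n$,

$$(14)\qquad \hat F_{n,\theta}-F=U_\theta*Z_n+U_\theta*D_\theta+E_\theta,$$

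where

$$E_\theta=\sum_{M\le m<N}h_{m,\theta}*(Z_n+D_\theta)-b_{N,\theta}*F .$$

*Step* 1: *the remainder.* Inequality (11) holds whatever the law of the sample. For each fixed $\theta\in B_n$ it gives

$$\mathbb E\|E_\theta\|_\infty\le CW(\theta)\big(M^{-1/6}\rho_n+n^{-2/3}\big).$$

The averages of $W$ over $B_n$ are bounded, and $|B_n|/|\hat B_n|=(\log n)^{2q}$. On the event $\hat B_n\subset B_n$, it follows that

$$\frac1{|\hat B_n|}\int_{\hat B_n}\|E_\theta\|_\infty d\theta\le\frac{(\log n)^{2q}}{|B_n|}\int_{B_n}\|E_\theta\|_\infty d\theta=O_P\Big(\frac1{\sqrt n\log n}\Big).$$

*Step* 2: *a uniform bound on $U_\theta$.* Write $U_\theta=\sum_{\alpha\in I_M}a_\alpha(\lambda)H(\cdot-\alpha\mu)$. By (9), uniformly in $\theta\in B_n$,

$$(15)\qquad \sum_\alpha|a_\alpha(\lambda)|\le L_n,\quad\sum_\alpha|a_\alpha(\lambda)-a_\alpha(\lambda^0)|\le L_n\rho_n,\quad\max_\alpha|\alpha\mu-\alpha\mu^0|\le L_n\rho_n .$$

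By (13), the points $\alpha\mu^0$, $\alpha\in I_M$, are separated by $1/L_n$ in each coordinate. For large $n$, the points $\alpha\mu$ therefore have the same order in each coordinate for all $\theta\in B_n$. Hence the family of index sets $\{\alpha:\alpha\mu\le x\}$, $x\in\mathbb R^d$, does not depend on $\theta\in B_n$. It follows that

$$(16)\qquad \sup_{\theta\in B_n}\|U_\theta\|_\infty\le\|U_{\theta_0}\|_\infty+L_n\rho_n\le W(\theta_0)+o(1).$$

*Step* 3: *the empirical term.* We use the Vapnik–Chervonenkis relative deviation inequality ([4], Theorem 5.1). It implies that, with probability tending to one, all rectangles $Q$, bounded or not, satisfy

$$|Z_n(Q)|\le C\big(\sqrt{G(Q)\log n/n}+\log n/n\big).$$

Under C1 the marginal c.d.f.'s of $G$ are Lipschitz. Changing one coordinate at a time, we get

$$\sup_{|x-y|\le L_n\rho_n}|Z_n(x)-Z_n(y)|=O_P(L_nn^{-3/4}).$$

Now $U_\theta*Z_n(x)=\sum_\alpha a_\alpha(\lambda)Z_n(x-\alpha\mu)$. By (15), this differs from $U_{\theta_0}*Z_n(x)$ by $O_P(L_nn^{-3/4})$, uniformly in $x$ and $\theta\in B_n$. Together with (11) at $\theta_0$, this yields

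$$(17)\qquad \sup_{\theta\in B_n}\|U_\theta*Z_n-h*Z_n\|_\infty=o_P(n^{-1/2}).$$

*Step* 4: *the drift.* By (16), $\|U_\theta*D_\theta\|_\infty\le C|\theta-\theta_0|$ on $B_n$, and this is $O_P(n^{-1/2})$ uniformly on $\hat B_n$. Averaging (14) over $\hat B_n$ proves (i).

Under C2, $D_\theta$ has density $-(\theta-\theta_0)\cdot\dot g+o(|\theta-\theta_0|)$ in $L^1$. We claim that, for each $\gamma\in L^1$,

$$\sup_{\theta\in B_n}\|(U_\theta-h)*\gamma\|_\infty\to0 .$$

If $\gamma$ is bounded with compact support, then $H*\gamma$ is bounded and Lipschitz. The claim then follows from (15) and the uniform convergence of $U_{\theta_0}$ to $h$. The general case follows by density and (16). Consequently,

$$\sup_{\theta\in\hat B_n}\|U_\theta*D_\theta+(\theta-\theta_0)\cdot(h*\dot g)\|_\infty=o_P(n^{-1/2}).$$

Averaging (14), and using Step 1 and (17), we obtain

$$\tilde F_n-F=h*Z_n-(\hat\theta_n-\theta_0)\cdot(h*\dot g)+o_P(n^{-1/2}).$$

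Proposition 3.1 gives the stated expansion. The first term is asymptotically tight after scaling, by Section 5.4, and $h*\dot g$ is bounded. The joint limit therefore follows from the multivariate central limit theorem. $\square$

5.6. *Proof of Theorem* 4.1. By maximality of $r$ and compactness of the torus, $\max_{0\le l\le r}|P^{(l)}(t)|\ge c$ for all real $t$. All derivatives of $P$ are bounded. Hence there is $\varepsilon>0$ such that, on each interval of length $\varepsilon$, one of two cases occurs. Either $|P|\ge c/2$ throughout, or for some $1\le l\le r$ the real or imaginary part of $P^{(l)}$ has absolute value at least $c/4$ throughout. We may also assume that $|P|\ge1/2$ on $[-\varepsilon,\varepsilon]$.

If a real function $u$ satisfies $|u^{(l)}|\ge1$ on an interval, then $\{|u|\le\delta\}$ has measure at most $C_l\delta^{1/l}$ in that interval (see [6]). Therefore, for all $T,\delta>0$,

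$$\frac1{2T}\big|\{|t|\le T:|P(t)|\le\delta\}\big|\le C\delta^{1/r}.$$

It follows that the average of $e^{-u|P|^2}$ over $[-T,T]$ is at most $Cu^{-1/(2r)}$. By (10) and Lemma 5.4,

$$\|h_m\|_\infty\le C(m+1)^{-1/2-1/(2r)}\log(m+2),\qquad\|b_N\|_\infty\le CN^{-1/(2r)}\log(N+2).$$

The identity in (12) holds for every $\theta$. By Lemma 5.3, the risk is thus at most

$$\frac{C(\log n)^{3/2}}{\sqrt n}\sum_{m<N}(m+1)^{-1/2-1/(2r)}+Cn^{-1/(2r)}\log n\le Cn^{-1/(2r)}(\log n)^{5/2}.\quad\square$$

5.7. *Proof of Theorem* 4.2.

*Proof of* (i). Let $O_K$ be the set of $\theta\in\Theta_1$ for which some $\gamma\in L^1$ has $\|\Gamma\|_\infty>K\|A_\theta\gamma\|_1$. It is open, because translation is continuous in $L^1$, and it is invariant under dilation of the locations. For $\theta\in O_K$, apply Lemma 5.5 to $\gamma/(\sqrt n\|A\gamma\|_1)$. This gives

$$\liminf_n\sqrt nR_n(\theta)\ge c\sqrt{\lambda_1}(K-2).$$

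It therefore suffices to show that each $O_K$ is dense in $\{\max_j\lambda_j<1/2\}$.

*Step* 1: *reduction to integer locations.* If $\max_j\lambda_j<1/2$, there is a nondegenerate planar polygon with side lengths $\lambda_j$. Thus $\sum_j\lambda_jz_j=0$ for some unimodular $z_j$ that span $\mathbb C$ over $\mathbb R$. Replace the $z_j$ by nearby roots of unity. Because they span $\mathbb C$, a small change of $\lambda$ restores the equation.

Take $t_0=2\pi T$ with $T$ a large integer. Moving each $\mu_j$ by at most $1/T$, we can make it rational with $e^{it_0\mu_j}=z_j$. Moving $\mu_1$ by a further $1/T$ if necessary, we can also ensure that $\beta=\sum_j\lambda_jz_j\mu_j\ne0$.

It remains to show that such a parameter lies in the closure of $O_K$. After a dilation, which also rescales $t_0$ and $\beta$, we may assume that the $\mu_j$ are integers.

*Step* 2: *construction of $\gamma$.* Choose real numbers $v_j$ with $\sum_j\lambda_jz_jv_j=i\beta$. Let $\theta_L$ have weights $\lambda_j$ and locations $\mu_j+v_j/L^2$.

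Let $\chi$ be a smooth radial function on $\mathbb C$, equal to $1$ for $|\zeta|\le1/2$ and to $0$ for $|\zeta|\ge1$. For $0<\rho<1/2$, put

$$u(\zeta)=\frac{\chi(\zeta)-\chi(\zeta/\rho)}{\zeta}.$$

This function is smooth and compactly supported. Let $\partial_1,\partial_2$ denote the derivatives in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Since $1/\zeta$ is holomorphic away from zero, scaling shows that $\|(\partial_1+i\partial_2)u\|_{L^1(\mathbb C)}\le C$, uniformly in $\rho$. On the other hand, $|\int_0^\infty u(iy)\,dy|=\log(1/\rho)$.

Define

$$\gamma(x)=L\sum_{a\in\mathbb Z}e^{-it_0a}u(\zeta_a(x)),\qquad\zeta_a(x)=a/L+iL(x-a).$$

For $L>2$, only the term $a=0$ contributes on $[0,1/2]$. Hence $2\|\Gamma\|_\infty\ge\log(1/\rho)$. Shifting the summation index gives

$$A_{\theta_L}\gamma(x)=L\sum_ae^{-it_0a}\sum_j\lambda_jz_j\,u\Big(\zeta_a(x)-\frac{\mu_j+iv_j}L\Big).$$

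For fixed $\rho$, Taylor's formula shows that the inner sum equals

$$-\beta L^{-1}(\partial_1+i\partial_2)u(\zeta_a(x))+O(L^{-2}).$$

For large $L$ it vanishes when $|\zeta_a(x)|>2$. Integrating in $x$ and recognizing a Riemann sum in $a$, we obtain

$$\limsup_{L\to\infty}\|A_{\theta_L}\gamma\|_1\le|\beta|\,\|(\partial_1+i\partial_2)u\|_1\le C|\beta| .$$

If $\rho$ is small enough, then $\theta_L\in O_K$ for all large $L$. This proves (i).

*Proof of* (ii). The upper bounds follow from Theorem 4.1, or from Theorems 3.1 and 3.2 when $r(\theta)=0$. The lower bound for $r(\theta)\le1$ follows from $R_n^s\ge cn^{-1/2}$.

The sets $\{\theta\in\Theta_1:r(\theta)=s\}$ are semialgebraic, so the union of their interiors $\mathcal U_s$ is dense. It remains to work in a fixed $\mathcal U_s$ with $s\ge2$.

We first show that parameters at which $P$ has a real zero of order at least $s$ are dense in $\mathcal U_s$. A semialgebraic family of nonempty sets has a semialgebraic selection, which is continuous on a dense open set ([16], Chapters 3 and 6). So every nonempty open subset of $\mathcal U_s$ contains a closed box, with nonempty interior, on which (8) with $r=s$ has a solution $z_j=e^{i\omega_j(\theta)}$ with $\omega$ continuous.

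Fix $\lambda$ in this box. For large $t$ and a suitable $a\in\mathbb Z^k$, the map $\mu\mapsto(\omega(\lambda,\mu)+2\pi a)/t$ sends the box of locations into itself. By Brouwer's theorem it has a fixed point. At that point $e^{it\mu_j}=z_j$, so $P^{(l)}(t)=0$ for $l<s$.

At such a parameter take $\gamma(x)=\delta p(\delta x)\cos(tx)$, where $p$ is a smooth, even, compactly supported density with $p(0)>0$. Then $\|\gamma\|_1\le1$, and

$$A\gamma(x)=\operatorname{Re}\Big[\delta e^{-itx}\sum_j\lambda_jz_j\,p(\delta x-\delta\mu_j)\Big].$$

Taylor's formula and (8) give $\|A\gamma\|_1\le C\delta^s$. Integrating $\gamma$ over $[0,\pi/(2t)]$ gives $\|\Gamma\|_\infty\ge c\delta$ for small $\delta$. Choosing $\delta$ to be a small multiple of $n^{-1/(2s)}$, we find for all large $n$ an even $\gamma$ with

$$(18)\qquad \|\gamma\|_1\le1,\qquad\|A_\theta\gamma\|_1<n^{-1/2},\qquad\|\Gamma\|_\infty>n^{-1/(2s)}/\log n .$$

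For each $K$, the set of $\theta\in\mathcal U_s$ that satisfy (18) for some $n\ge K$ and some even $\gamma$ is therefore dense, and it is open. On the intersection of these sets, Lemma 5.5 gives $R_n^s(\theta)\ge c\,n^{-1/(2s)}/\log n$ for infinitely many $n$.

*Proof of* (iii). Let $s=\lfloor(k-1)/2\rfloor$, take any distinct locations, and put

$$w_j=\frac{(\mu_j-i)^s}{\prod_{l\ne j}(\mu_j-\mu_l)} .$$

For $l<s$, the sum $\sum_jw_j\mu_j^l$ is a divided difference of order $k-1$ of a polynomial of degree at most $k-2$, so it vanishes. Thus (8) holds with $r=s$, $z_j=w_j/|w_j|$ and $\lambda_j$ proportional to $|w_j|$.

By the implicit function theorem, it suffices to show that the derivative of (8) with respect to the arguments of the $z_j$ maps $\mathbb R^k$ onto $\mathbb C^s$. If it did not, there would be a nonzero complex polynomial $p$ of degree less than $s$ with $w_jp(\mu_j)$ real for all $j$. The polynomial $(x-i)^sp(x)$ has degree less than $k$ and is real at $k$ real points, so its coefficients would be real. Then $(x+i)^s$ would divide $p$, which is impossible. $\square$

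5.8. *Proof of Proposition* 4.1. If some weight exceeds $1/2$, use $h*\hat G_n$, Theorem 3.1 and (11).

Suppose now that all weights are below $1/2$, and label the locations so that $\eta=\mu_2-\mu_1>0$. The weights satisfy the strict triangle inequalities, so there is $\xi\in(0,\pi)$ with

$$2\lambda_1\lambda_2\cos\xi=\lambda_3^2-\lambda_1^2-\lambda_2^2.$$

Define $B$ and $B^*$ like $A$ and $A^*$, with $\lambda_3$ replaced by $-\lambda_3$. The cross terms involving $\mu_3$ cancel in $B^*A+BA^*$, leaving

$$\tfrac12(B^*A+BA^*)u(x)=\lambda_1\lambda_2\{u(x+\eta)+u(x-\eta)-2u(x)\cos\xi\}.$$

Direct substitution shows that the right-hand side equals $H(x)$ for the bounded function

$$u(x)=\frac{H(x)}{2\lambda_1\lambda_2(1-\cos\xi)}\Big(1-\frac{\cos((\lfloor x/\eta\rfloor+1/2)\xi)}{\cos(\xi/2)}\Big).$$

By symmetry of $F$, the variable $-X_i$ has c.d.f. $A^*F$. Hence

$$\frac1{2n}\sum_{i=1}^n\{B^*u(x-X_i)+Bu(x+X_i)\}$$

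is unbiased for $F(x)$.

Let $\langle y\rangle$ denote the fractional part of $y/\eta$. We have

$$\lfloor(x-y)/\eta\rfloor=\lfloor x/\eta\rfloor-\lfloor y/\eta\rfloor-\mathbf 1\{\langle y\rangle>\langle x\rangle\}.$$

So $y\mapsto u(x-y)$ is a combination, with bounded coefficients, of at most six functions of the form $g(y)\mathbf 1\{y\le x,\ \langle y\rangle\in J\}$. Here $J$ is an interval, and $g(y)$ is one of $1$, $\cos(\xi\lfloor y/\eta\rfloor)$ and $\sin(\xi\lfloor y/\eta\rfloor)$. For each $g$, these functions form a bounded VC-subgraph class. The maximal inequality quoted in the proof of Lemma 5.3 then bounds the risk by $C(\theta)n^{-1/2}$, uniformly in symmetric $F$. $\square$

## REFERENCES

[1] Balabdaoui, F. and Doss, C. R. (2018). Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli* **24** 1053–1071.

[2] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49** 615–649.

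[3] Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[5] Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Stat.* **41** 227–239.

[6] Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12** 981–1015.

[7] Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39** 2477–2501.

[8] Devroye, L. (1989). Consistent deconvolution in density estimation. *Canad. J. Statist.* **17** 235–239.

[9] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35** 1535–1558.

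[10] Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

[11] Kaiser, H. (2025). Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742.

[12] Kaiser, H. (2025). Deconvolution of distribution functions without integral transforms. arXiv:2510.25916.

[13] Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.* **73** 615–624.

[14] Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Stat.* **6** 2486–2518.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[16] van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
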